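# Subquadratic and Subcubic Algorithms for Minquantile and Maxcovering Planar Location with Polyhedral Gauges Having a Bounded Number of Edge Directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

One facility is to be placed in a convex polygonal region to serve $p$ demand points, each measuring distance by its own polyhedral gauge. We assume that the edges of the unit balls and of the region have at most $m$ directions, with $m$ fixed, that the weights are integers, and that all data are rationals of at most $L$ bits. For some $\varepsilon>0$ depending only on $m$, we solve the maxcovering problem for a given radius, and the minquantile problem for a given coverage, exactly in expected time $p^{2-\varepsilon}L^{O(1)}$. With equal weights both parametric problems are then solved in expected time $p^{3-\varepsilon}L^{O(1)}$. With unequal weights the list of efficient solutions may have cubic length. Even so, if the number of different gauges is bounded, coverage minus a linear cost of the radius can be maximised within the same subcubic time. The proof shows that candidate sites which resist a simple sweep have additive structure, so that a recent fast tensor multiplication can examine them in batches.

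**Key Words:** maximal covering, minimal quantile, polyhedral gauge, parametric location, additive combinatorics, fast matrix multiplication

**AMS subject classification:** 90B85, 90C31, 68U05.

## 1 Introduction

Suppose a facility has to be sited in a convex region $X$ of the plane, and that it serves those among $p$ weighted demand points which lie within distance $R$. A planner would like a small radius and a large covered weight. Fixing one of the two leads to the following models:

1. the *maxcovering problem*, in which $R$ is given and the covered weight is maximised;
2. the *minquantile problem*, in which a weight $\alpha$ must be covered and $R$ is minimised.

Carrizosa and Plastria (1998) showed that a single list of efficient solutions answers both questions for all $R$ and $\alpha$. They build it in $O(p^4)$ time for inflated Euclidean distances, announcing an improvement to $O(p^3\log p)$, and in $O(p^5)$ time for polyhedral gauges. Their method generates candidates from all triples of demand points. It is natural to ask whether the trade-off between radius and coverage can be found in substantially less time than it takes to look at these triples.

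For a given radius the corresponding threshold is $p^2$. This bound is attained by Chazelle and Lee (1986) for the Euclidean norm, and by traversing an arrangement of lines for polyhedral gauges. The methods of Efrat, Sharir and Ziv (1994) and Barequet, Dickerson and Pau (1997) for a convex polygon are faster when few points are covered, but remain about quadratic in general. The case of two edge directions, which includes the rectilinear norm, is an exception and takes $O(p\log p)$ time (Imai and Asano, 1983).

There is a reason for this threshold. A demand point whose unit ball is a long thin parallelogram is covered along what is practically a line. With $m$ directions one can therefore ask whether there are $x,y$ with $x+jy\in A_j$ for $j=0,\dots,m-1$, where the $A_j$ are given sets of integers. For $m=3$ this is the 3SUM problem, long believed to need essentially quadratic time (Gajentaan and Overmars, 1995). Alman and Vassilevska Williams (2026) refuted that belief. Fischer (2026) then proposed longer arithmetic progressions as a source of geometric hardness. Progressions in subsets of $\{0,\dots,n\}$ have since been detected in subquadratic time too. Bringmann and Gorbachev (2026) describe these developments and derive both speed-ups from one fast tensor product, which we shall use.

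In this paper we pass both thresholds for polyhedral gauges with any fixed number of edge directions and rational data: the quadratic one for arbitrary integer weights, and the cubic one for equal weights. The directions are part of the input, and the demand points may have different gauges. We know of no earlier bound of this kind for an arbitrary fixed number of directions. The algorithms are randomised but always correct. The gain in the exponent is very small, and the Euclidean norm is not covered.

Progressions are turned into tensor products by a change of variables in which each linear form ignores one variable (see Frankl and Rödl, 2002). Used directly, this device needs candidates that fill an integer grid, and forms with small coefficients. A location problem offers neither. Our main step is a dichotomy: a group of candidates is either handled quickly by a sweep, or is represented in a planar set having three small projections. Such a set can be almost covered, with little waste, by configurations on which the change of variables works for all the directions at once. Here we use the argument of Gowers (1998) for the theorem of Balog and Szemerédi (1994), whose algorithmic value was shown by Chan and Lewenstein (2015).

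Section 2 states the problems and the main result. Section 3 reduces them to a subproblem on a grid. The dichotomy is proved in section 4, the covering is built in section 5, and section 6 completes the solution of the subproblem. The last section treats linear utilities and discusses the limits of the method.

## 2 Problem formulations

Demand point $a_i\in\mathbb R^2$ has a weight $w_i>0$ and a polyhedral gauge
$$\gamma_i(u)=\max_{e\in E_i}\langle e,u\rangle .$$
Its unit ball is a bounded polygon with the origin in its interior, and $E_i$ holds one vector per edge. Put $f_i(x)=\gamma_i(x-a_i)$ and $W=\sum_i w_i$. The region $X\ne\emptyset$ is given by an irredundant, possibly empty, system of linear inequalities. We assume throughout:

**(H)** The edges of the unit balls and the lines defining $X$ have at most $m$ directions in all. The weights are integers. All data are rationals whose numerators and denominators have at most $L$ bits, where $L\ge\max\{2,\log_2p\}$.

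We regard $m\ge3$ as a constant, and other constants may depend on it. The notation $\tilde O(\cdot)$ hides factors polynomial in $L$, hence also powers of $\log p$.

For $R\ge0$ and $\alpha\in\{1,\dots,W\}$ let $C(R,x)=\sum_{i:f_i(x)\le R}w_i$, and consider
$$(MC_R)\qquad C^*(R)=\max_{x\in X}C(R,x),$$
$$(MQ_\alpha)\qquad Q^*(\alpha)=\min\{R\ge0\mid C^*(R)\ge\alpha\}.$$
In both problems an optimal site is required as well.

A pair $(R,\alpha)$ is *efficient* if $\alpha=C^*(R)\ge1$ and $R=Q^*(\alpha)$. The *parametric problems* ask for the list $\mathcal L$ of all efficient pairs $(R_j,\alpha_j)$, $1\le j\le t$, in increasing order and each with an optimal site. This list determines both functions. With $\alpha_0=0$ and $R_{t+1}=+\infty$, we have $C^*=0$ below $R_1$, $C^*=\alpha_j$ on $[R_j,R_{j+1}[$, and $Q^*=R_j$ on $]\alpha_{j-1},\alpha_j]$.

**Theorem 2.1.** *For every $m$ there is an $\varepsilon>0$ such that, under (H), randomised algorithms which never err achieve the following.*

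1. *Problem $MC_R$, for rational $R$ of $O(L)$ bits, and problem $MQ_\alpha$ are solved in expected time $\tilde O(p^{2-\varepsilon})$.*
2. *The list $\mathcal L$ is built in expected time $\tilde O(t\,p^{2-\varepsilon})$. For equal weights this is $\tilde O(p^{3-\varepsilon})$.*

Besides range trees and segment trees (de Berg et al., 2008), we use two known results. Write $[Z]=\{1,\dots,Z\}$.

**Fact A** (Bringmann and Gorbachev, 2026, Theorem 1.1). *For every $m\ge2$ there is a $\beta\in\,]0,1]$ with the following property. Let $D\le Z^\beta$. For $1\le d\le m$ let $Y_d(z,i)\in\{0,1\}$, with $z\in[Z]^m$ and $i\in[D]$, be independent of $z_d$ and given as a table of $Z^{m-1}D$ entries. Then the $Z^m$ numbers*
$$\sum_{i=1}^D\prod_{d=1}^mY_d(z,i)$$
*can be computed in time $Z^m(\log Z)^{O(1)}$.*

**Fact B** (Plünnecke–Ruzsa inequality; see Tao and Vu, 2006). *If $A\subset\mathbb Z$ is finite and nonempty and $|A-A|\le K|A|$, then $|rA-sA|\le K^{r+s}|A|$, where $rA$ denotes the sum of $r$ copies of $A$.*

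## 3 A general algorithm

Rather than filtering a list of candidates, we move directly from one efficient pair to the next.

**Algorithm 1.**

*Step 1: Initialise.* Let $\alpha=0$ and let $\mathcal L$ be empty.

*Step 2: Find the next radius.* Compute $R=Q^*(\alpha+1)$ by bisection, solving a maxcovering problem at each trial radius.

*Step 3: Find its coverage.* Solve $MC_R$, set $\alpha=C^*(R)$, and append $(R,\alpha)$ with its site to $\mathcal L$. If $\alpha<W$, return to step 2. □

Each maxcovering problem will be broken into subproblems of the form
$$(G)\qquad\max_{u\in U\times V}\ \Phi(u),\qquad \Phi(u)=\sum_{d=1}^m\varphi_d(\ell_d(u)).$$
Here $U,V\subset\mathbb Z$ are finite, $\ell_1(u)=u_1$, $\ell_2(u)=u_2$, and $\ell_d(u)=\xi_du_1+\eta_du_2$ with nonzero integers $\xi_d,\eta_d$ for $d\ge3$. Each $\varphi_d$ is an integer-valued step function with breakpoints in $\mathbb Z+\frac12$. The problem has *size* $n$ if $U$, $V$ and each set of breakpoints have at most $n$ elements. All its numbers, including $n$, have $O(L)$ bits.

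**Theorem 3.1.** *There is a $\delta\in\,]0,1]$, depending only on $m$, such that problems $(G)$ of size $n$ are solved exactly in expected time $\tilde O(n^{2-\delta})$.*

The proof occupies sections 4 to 6. We first deduce theorem 2.1 from it.

**Lemma 3.1.** *Let $h_1,\dots,h_s$ be indicator functions of closed halfplanes. Their product is an integer combination of products of fewer of them in each of the following cases:*

1. *on the whole plane, if their normals are linearly dependent, as always happens for $s=3$;*
2. *on any compact convex set not containing the crossing point of the boundary lines, if $s=2$ and these lines are not parallel.*

**Proof.**

If a pattern $(\epsilon_1,\dots,\epsilon_s)\in\{0,1\}^s$ is never taken by $(h_1,\dots,h_s)$, then $\prod_j(h_j-1+\epsilon_j)=0$. Expanding this identity gives the assertion. So we only need a missing pattern. Let $h_j$ indicate $\langle\nu_j,x\rangle\ge b_j$.

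In case 1, take a nontrivial relation $\sum_j\mu_j\nu_j=0$, and let $\epsilon_j=1$ exactly when $\mu_j>0$. If this pattern occurred at $x$ and its complement at $x'$, we would have $\sum_j\mu_j\langle\nu_j,x-x'\rangle>0$, which is impossible.

In case 2, the image of the set under $x\mapsto(\langle\nu_j,x\rangle-b_j)_{j=1,2}$ is compact, convex and avoids the origin. It lies in an open halfplane bounded by a line through the origin, and so misses a closed quadrant. □

A *vertex* of a family of lines is the crossing point of two nonparallel members.

**Theorem 3.2.** *Let $\mathcal A$ be a family of $O(p)$ lines with at least two and at most $m$ directions. Let $F$ be the sum of a linear function and $O(p)$ terms, each an integer multiple of a product of at most two indicators of closed halfplanes bounded by lines of $\mathcal A$. If all data are rationals of $O(L)$ bits, then $F$ is maximised over the vertices of $\mathcal A$ in expected time $\tilde O(p^{2-\delta/12})$.*

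**Proof.**

Group the terms by the oriented normal directions of their halfplanes. Evaluating a group at a point is a dominance sum in at most two dimensions. With range trees, $F$ can therefore be evaluated in $\tilde O(1)$ time after $\tilde O(p)$ preprocessing.

Treat each pair of directions in turn, and use linear coordinates $(x,y)$ in which they are the axis directions. Their vertices form a grid with $O(p)$ columns and rows. Let $n=\lceil p^{1/3}\rceil$, and split the columns and the rows into $O(p/n)$ consecutive groups of at most $n$. The convex hulls of the resulting subgrids are $O(p^2/n^2)$ disjoint *regions*. A line meets $O(p/n)$ regions. So there are $O(p^2/n)$ pairs of a term and a region met by one of its lines, and we list them in $\tilde O(p^2/n)$ time.

Call a region exceptional if it contains the crossing point of the two lines of some term, or if it occurs in more than $n^{1+\delta/4}$ of these pairs. There are $O(p+p^2/n^{2+\delta/4})$ exceptional regions. Evaluating all their grid points takes $\tilde O(p^{5/3}+p^{2-\delta/12})$ time.

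On any other region, lemma 3.1 writes $F$ as an affine function plus an integer combination of $O(n^{1+\delta/4})$ halfplane indicators. The additive constant does not affect the maximiser and is dropped.

To obtain integer data, write a halfplane as $\xi x+\eta y\ge b$, using one pair of integers $\pm(\xi,\eta)$ for each direction. At a grid point this inequality either holds or fails by at least $2^{-O(L)}$. For a suitable integer $K$ of $O(L)$ bits it is thus equivalent to
$$\xi\lfloor Kx\rfloor+\eta\lfloor Ky\rfloor\ge Kb-|\xi|-|\eta| .$$
We replace $(x,y)$ by $(\lfloor Kx\rfloor,\lfloor Ky\rfloor)$, which keeps the grid points distinct.

Distinct values of $F$ on the grid also differ by at least $2^{-O(L)}$. We may therefore multiply $F$ by a large integer of $O(L)$ bits and round down the two summands of its linear part, without creating new maximisers. On the grid these summands are step functions of one coordinate each.

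We now have a problem $(G)$ of size $O(n^{1+\delta/4})$, which theorem 3.1 solves in expected time $\tilde O(n^{2-\delta/2})$. Summing over the regions, and evaluating $F$ at their maximisers, gives the stated bound. □

**Proof of theorem 2.1.**

Let $\varepsilon=\delta/12$. For given $R$, the set $K_i=\{x\in X\mid f_i(x)\le R\}$ is an intersection of at most $4m$ closed halfplanes. Repeated use of lemma 3.1 puts $F=\sum_iw_i\mathbf 1_{K_i}$ in the form required by theorem 3.2, with $\mathcal A$ the family of all the bounding lines.

We have $\max F=C^*(R)$. If this value is positive, it is attained at an extreme point of a nonempty compact set $\bigcap_{i\in I}K_i$, and such a point is a vertex of $\mathcal A$. Otherwise any point of $X$ is optimal. This solves $MC_R$.

Next, $Q^*(\alpha)$ equals $\min\{R\mid x\in X,\ f_i(x)\le R\ \forall i\in I\}$ for some nonempty $I$. This linear program has three variables and its feasible set contains no line. Its value is thus attained at a vertex, and is a rational of $O(L)$ bits. Hence $O(L)$ bisection tests of the form $C^*(R)\ge\alpha$ isolate $Q^*(\alpha)$ among such rationals, and continued fractions recover it. One more maxcovering problem gives a site. This proves part 1.

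Finally, let a round of algorithm 1 raise $\alpha$ to $\alpha'$. Then $R=Q^*(\alpha+1)\le Q^*(\alpha')\le R$. So $(R,\alpha')$ is efficient, and it is the only efficient pair with coverage in $]\alpha,\alpha']$. There are thus $t$ rounds, and $t\le p$ for equal weights. □

**Remark 3.1.** Some condition on the weights is needed for a subcubic construction of $\mathcal L$.

Take $X=\mathbb R^2$ and the common gauge with normals $e_0=(1,0)$, $e_1=(0,1)$, $e_2=(-1,-1)$. A point $a$ is covered exactly when $-\langle e_j,a\rangle\le s_j$ for all $j$, where $s_j=R-\langle e_j,x\rangle$. The $s_j$ are subject only to $s_0+s_1+s_2=3R$.

For $j\in\{0,1,2\}$ and $i\in[n]$, place a demand point with $-\langle e_j,a\rangle=2in^j$ and with the other two such values equal to $-in^j$. Give it weight $n^j$, increased by $3n^3$ if $i=1$. Coverage above $9n^3$ requires covering an initial segment of each of the three groups, of lengths $i_0,i_1,i_2\ge1$. With $S=\sum_j i_jn^j$, the coverage is $9n^3+S$ and the least radius is $2S/3$. The $n^3$ values of $S$ are distinct, so $t\ge(p/3)^3$. □

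## 4 Splitting the subproblem $(G)$

We first add breakpoints with zero jump, so that two conditions hold:

- the breakpoints of each $\varphi_d$ enclose the range of $\ell_d$ on $U\times V$;
- those of $\varphi_1$ and $\varphi_2$ separate the elements of $U$ and of $V$, respectively.

The size remains $O(n)$, and we call it $n$ again. A *piece* of $\varphi_d$ is a closed interval between consecutive breakpoints. A *line of direction $d$* is a set $\{\ell_d=b\}$ with $b$ a breakpoint of $\varphi_d$.

Let $\Gamma\ge2$ and $g\ge\Gamma^2$ be integers with $g^4\le n$, to be fixed in section 6, and put $N=\lceil n/g\rceil$. Split $U$ and $V$ into blocks of $g$ consecutive elements, leaving fewer than $g$ elements over in each. A *box* is the convex hull of the product of a block of $U$ and a block of $V$. There are at most $N^2$ boxes, and they are pairwise disjoint.

A line of direction $d\ge3$ is *rich* in a box $B$ if the two coordinate projections of its intersection with $B$ contain at least $g/\Gamma^2$ elements of $U$ and of $V$, respectively. A box is

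- *crowded* if it meets more than $\Gamma g$ lines;
- *easy* if it is not crowded and at most $g/\Gamma$ lines are rich in it;
- *hard* otherwise.

**Lemma 4.1.** *In time $\tilde O(n^2/\Gamma)$ one can classify the boxes and maximise $\Phi$ over the points of $U\times V$ outside the hard boxes.*

**Proof.**

Along a line the two block indices are monotone, so a line meets at most $2N$ boxes. The $O(nN)$ incidences are listed, and the boxes classified, in $\tilde O(n^2/g)$ time. There are $O(N^2/\Gamma)$ crowded boxes. We evaluate their grid points one by one, as well as the at most $2gn$ points outside all boxes.

Let $B$ be easy, and view its grid points as a $g\times g$ array. On this array $\Phi$ is a constant plus, for each line meeting $B$, a multiple of the indicator of one side of that line.

Suppose the first projection of the segment cut from a line by $B$ contains $j$ elements of $U$. The columns to the left of this projection lie on a single side of the line, and so do those to its right. Each of the other $j$ columns is cut into two intervals. Hence a side of the line is a disjoint union of at most $j+2$ rectangular subarrays. The same holds with rows in place of columns, and a line of direction 1 or 2 needs only one subarray.

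Up to a constant, $\Phi$ is therefore a weighted sum of at most
$$\Gamma g\,(g/\Gamma^2+2)+(g/\Gamma)(g+2)=O(g^2/\Gamma)$$
indicators of subarrays. We sweep the columns with a segment tree which supports addition on an interval and reports the maximum. This finds a maximiser in $\tilde O(g^2/\Gamma)$ time. Summing over the boxes proves the lemma. □

We now give each hard box $B$ a *type* $(k,\omega,\omega_1,\dots,\omega_m)$.

- Choose a direction $k\ge3$ having more than $g/(m\Gamma)$ rich lines in $B$.
- In the *scaled coordinates* $(\xi_ku_1,\eta_ku_2)$, let $\omega$ be the largest power of two not exceeding the shorter side of $B$.
- For each $d$, let $H_d(B)$ be the union of the pieces of $\varphi_d$ which meet $\ell_d(B)$. It is an interval of at most $\Gamma g+1$ pieces. Let $\omega_d$ be the largest power of two not exceeding its length.

All these lengths lie between $1$ and $2^{O(L)}$, so there are $\tilde O(1)$ types. From now on we fix one type.

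**Lemma 4.2.** *In time $\tilde O(n^2/\Gamma)$ one can give each hard box $B$ of this type an* anchor *$v_B\in\mathbb Z^2$ such that the point with scaled coordinates $\omega v_B$ lies in $B$, and such that each of $v_1$, $v_2$ and $v_1+v_2$ takes at most $9m\Gamma^3N$ values on the set $T$ of anchors.*

**Proof.**

We work in scaled coordinates $(x,y)$, in which $\ell_k=x+y$, and scale $U$ and $V$ accordingly. By symmetry, suppose the shorter side of $B$ is horizontal, so that $x\in[x_0,x_0+2\omega[$ on $B$. The segment cut from $\{x+y=b\}$ then has both projections shorter than $2\omega$, and the second one lies in $]b-x_0-2\omega,\,b-x_0]$.

Rich lines of direction $k$ whose breakpoints differ by at least $2\omega$ thus have disjoint second projections. Each of these contains at least $g/\Gamma^2$ of the $g$ rows of $B$. So a maximal family of such lines has at most $\Gamma^2$ members. By maximality, one member $\{x+y=b\}$ has at least $g/(m\Gamma^3)$ breakpoints of $\varphi_k$ within $2\omega$ of $b$.

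Take a point of this line in $B$. Both sides of $B$ have length at least $\omega$, so $B$ contains a point $\omega v$, $v\in\mathbb Z^2$, within $\omega$ of it in each coordinate. Put $v_B=v$. Then there are

- at least $g/\Gamma^2$ elements of $U$ within $3\omega$ of $\omega v_1$;
- at least $g/\Gamma^2$ elements of $V$ within $3\omega$ of $\omega v_2$;
- at least $g/(m\Gamma^3)$ breakpoints of $\varphi_k$ within $4\omega$ of $\omega(v_1+v_2)$.

A real number is within $4\omega$ of at most nine multiples of $\omega$. Each of the three quantities therefore takes at most $9n\cdot m\Gamma^3/g$ values. The construction costs $\tilde O(\Gamma g)$ per box, and $N^2\Gamma g=O(n^2/\Gamma)$. □

Since the boxes are disjoint, their anchors are distinct. Define linear forms on $\mathbb Z^2$ by
$$\mu_d(v)=\frac1{\omega_d}\,\ell_d\Big(\frac{\omega v_1}{\xi_k},\frac{\omega v_2}{\eta_k}\Big),$$
so that $\omega_d\mu_d(v_B)\in H_d(B)$. For an integer $j$, let $\Pi_d(j)$ be the list of the pieces contained in $H_d(B)$ for some box $B$ of our type with $|\mu_d(v_B)-j|\le2$.

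**Lemma 4.3.** *Each $\lfloor\mu_d\rfloor$ takes at most $3n$ values on $T$. Each list $\Pi_d(j)$ has at most $36\Gamma g$ entries, and all nonempty lists are built in time $\tilde O(n^2/\Gamma)$.*

**Proof.**

The left end $b$ of $H_d(B)$ is a breakpoint, and $\omega_d\mu_d(v_B)\in[b,b+2\omega_d[$. This leaves at most three values of $\lfloor\mu_d(v_B)\rfloor$ per breakpoint.

An interval $H_d(B)$ contributing to $\Pi_d(j)$ lies in $[(j-4)\omega_d,(j+4)\omega_d]$ and has length at least $\omega_d$. It thus contains one of the nine multiples of $\omega_d$ in that range. The union of finitely many intervals through a common point is the union of two of them. Hence the list has at most $18(\Gamma g+1)$ entries.

Each box contributes to at most five lists per direction, which gives the time bound. □

## 5 Covering the anchors by cubes

Given linear forms $\mu_1,\dots,\mu_m$, a *cube of side $Z$* is a family of points of $\mathbb Z^2$
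$$v(z)=v^0+s_1(z_1)+\dots+s_m(z_m),\qquad z\in[Z]^m,$$
such that $|\mu_d(s_d(i))|<1$ for all $d$ and $i$. Thus $\mu_d(v(z))$ hardly depends on $z_d$.

In this section $0<\rho\le\frac12$, and $T\subset\mathbb Z^2$ is any set on which each of $v_1$, $v_2$, $v_1+v_2$ takes at most $M$ values. All numbers have $O(L)$ bits. We begin with a constructive form of the Balog–Szemerédi–Gowers argument.

**Lemma 5.1.** *If $|T|\ge\rho M^2$, then in expected time $\tilde O(\rho^{-O(1)}M^2)$ one finds a set $A$ of first coordinates of $T$ with*
$$|A-A|\le\rho^{-O(1)}M\qquad\text{and}\qquad|T\cap(A\times\mathbb Z)|\ge\rho^{O(1)}M^2 .$$

**Proof.**

Put $\sigma=\rho/2$ and $\theta=\sigma^2/32$. Delete the columns of $T$ having fewer than $\sigma M$ points. At least $\sigma M^2$ points remain. For a second coordinate $y$, let $A_y$ be the set of $x$ for which $(x,y)$ remains.

Let $\Delta$ be the set of integers having at least $\theta M$ representations as a difference of two values of $v_1+v_2$ on $T$. Then $|\Delta|\le M/\theta$, and $\Delta$ is computed in $\tilde O(M^2)$ time. Call an ordered pair $(x,x')$ *bad* if $x-x'\notin\Delta$. Since $x-x'=(x+y)-(x'+y)$, a bad pair lies in $A_y\times A_y$ for fewer than $\theta M$ values of $y$.

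Let $b_y$ be the number of bad pairs in $A_y\times A_y$. Then $\sum_yb_y\le\theta M^3$, whereas $\sum_y|A_y|^2\ge\sigma^2M^3$ by the Cauchy–Schwarz inequality. Hence
$$\sum_y\big(|A_y|^2-16b_y\big)\ge\sigma^2M^3/2 .$$
There are at most $M$ terms, each at most $M^2$. So at least $\sigma^2M/4$ of them are at least $\sigma^2M^2/4$. We find such a $y$ in an expected $O(\sigma^{-2})$ random trials, each costing $\tilde O(M^2)$. It satisfies $|A_y|\ge\sigma M/2$ and $b_y\le|A_y|^2/16$.

Let $A$ consist of those $x\in A_y$ for which $(x,x'')$ is bad for at most a quarter of the $x''\in A_y$. Then $|A|\ge\frac34|A_y|$, so the columns indexed by $A$ hold at least $\frac38\sigma^2M^2$ points.

For $x,x'\in A$, at least half of the $x''\in A_y$ have both $x-x''$ and $x'-x''$ in $\Delta$. Every element of $A-A$ thus has at least $|A_y|/2$ representations as a difference of two elements of $\Delta$. It follows that
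$$|A-A|\le2|\Delta|^2/|A_y|\le4M/(\theta^2\sigma).\qquad\square$$

**Theorem 5.1.** *There is a constant $\kappa$, depending only on $m$, with the following property. Suppose each $\lfloor\mu_d\rfloor$ takes at most $M'$ values on $T$, and*
$$\rho^\kappa M^2\ge M'Z^{2m}.\tag{1}$$
*Then in expected time $\tilde O(\rho^{-\kappa}M^2)$ one finds at most $\rho^{-\kappa}M^2/Z^m$ cubes of side $Z$ which cover all but at most $\rho M^2$ points of $T$.*

**Proof.**

We describe one round, to be carried out while $|T|\ge\rho M^2$. The exponents written $O(1)$ depend only on $m$, and $\kappa$ is chosen larger than all of them.

Apply lemma 5.1 to obtain $A_1$. Apply it again to $T\cap(A_1\times\mathbb Z)$, with the coordinates exchanged and a power of $\rho$ in place of $\rho$, to obtain $A_2$. The set $T'=T\cap(A_1\times A_2)$ has at least $\rho^{O(1)}M^2$ points. Since $|A_j|\le M$, it follows that $|A_j|\ge\rho^{O(1)}M$, and so $|A_j-A_j|\le\rho^{-O(1)}|A_j|$.

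Let $\Omega_j=(m+1)A_j-mA_j$ and $\Omega=\Omega_1\times\Omega_2$. By fact B, $\Omega_j$ and all the partial sums leading to it have at most $\rho^{-O(1)}M$ elements. Hence $|\Omega|\le\rho^{-O(1)}M^2$, and $\Omega$ is computed in time $\tilde O(\rho^{-O(1)}M^2)$.

By (1), for each $d$ there is a set $T_d\subseteq T'$ of $Z^{2m}$ points on which $\lfloor\mu_d\rfloor$ is constant. Fix $o_d\in T_d$. Then $|\mu_d|<1$ on $T_d-o_d$.

We choose sets $S_d\subseteq T_d-o_d$ of $Z$ elements, for $d=1,\dots,m$ in turn, so that $\Sigma_d=S_1+\dots+S_d$ has $Z^d$ elements. Start with $\Sigma_0=\{0\}$. It suffices that each new element of $S_d$ avoid $s+\Sigma_{d-1}-\Sigma_{d-1}$ for all earlier elements $s$ of $S_d$. This excludes at most $Z^{2m-1}$ points, so a greedy choice succeeds, in time $\tilde O(Z^{2m})=\tilde O(M^2)$. Every translate of $\Sigma_m$ is a cube.

For $v\in T'$, the $Z^m$ points of $v-\Sigma_m$ all lie in $\Omega$. If $v^0$ is uniform in $\Omega$, the cube $v^0+\Sigma_m$ therefore contains $v$ with probability $Z^m/|\Omega|$. Draw $\lceil|\Omega|/Z^m\rceil\le2|\Omega|/Z^m$ such cubes independently. Each point of $T'$ is missed with probability at most $1/e$. By Markov's inequality, at least half of $T'$ is covered with probability at least $1-2/e$. We check this in $\tilde O(|\Omega|)$ time, and redraw until it holds.

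The round ends by removing the covered points, at least $\rho^{O(1)}M^2$ in number, from $T$. The bounds on the numbers of values persist for the smaller set. Since $|T|\le M^2$ initially, there are at most $\rho^{-O(1)}$ rounds. □

**Remark 5.1.** Only three projections of $T$ have to be small. The forms $\mu_d$ enter through (1) alone, and their slopes have no effect on the number of cubes. This is why the directions may be arbitrary. □

## 6 Solving the subproblem $(G)$

We return to the type fixed in section 4, and ask whether $\Phi$ reaches a given integer $\tau$ of $O(L)$ bits. Inequalities are replaced by equations using a familiar truncation device (compare Vassilevska Williams and Williams, 2013).

**Lemma 6.1.** *Let $y_1,\dots,y_m$ be integers with $|y_d|<2^{L'}$, and let $S_e=\sum_d\lfloor y_d/2^e\rfloor$. Then $\sum_dy_d\ge0$ if and only if $S_e\in\{0,\dots,m\}$ for some $e\in\{0,\dots,L'\}$.*

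**Proof.**

If $S_e\ge0$ then $\sum_dy_d\ge2^eS_e\ge0$. Conversely, suppose $S_0\ge0$, and take the largest $e\le L'$ with $S_e\ge0$. If $e=L'$, all summands are $0$ or $-1$, so $S_e=0$. Otherwise $S_e\le2S_{e+1}+m<m$. □

**Lemma 6.2.** *There is an integer $\kappa_1$, depending only on $m$, with the following property. If $L\le g$, a cube of side $Z=g^{\kappa_1}$ can be processed in expected time $\tilde O(Z^m)$. The procedure either returns a point $u\in U\times V$ with $\Phi(u)\ge\tau$, or correctly reports that no box of our type with its anchor in the cube contains such a point.*

**Proof.**

*Witnesses.* From the lists $\Pi_1(j)$ and $\Pi_2(j)$ discard, once for all cubes, the pieces containing no element of $U$ and of $V$, respectively. Every remaining piece contains exactly one.

For $z\in[Z]^m$ put
$$j_d(z)=\lfloor\mu_d(v(z)-s_d(z_d))\rfloor .$$
This integer is independent of $z_d$, and $|\mu_d(v(z))-j_d(z)|<2$.

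Consider pieces $\pi_d\in\Pi_d(j_d(z))$, $1\le d\le m$, and let $u$ be the point of $U\times V$ determined by $\pi_1$ and $\pi_2$. We call these pieces a *witness at $z$* if $\ell_d(u)\in\pi_d$ for all $d\ge3$, and the values of the $\varphi_d$ inside the $\pi_d$ add up to at least $\tau$.

A witness gives $\Phi(u)\ge\tau$. Conversely, suppose $v(z)=v_B$, and let $u$ be a grid point of $B$ with $\Phi(u)\ge\tau$. The list $\Pi_d(j_d(z))$ includes every piece of $H_d(B)$. So the pieces containing the numbers $\ell_d(u)$ form a witness at $z$.

*Guesses.* Being a witness amounts to $J=2m-3$ inequalities
$$\sum_{d=1}^my_{hd}(\pi_d)\ge0,\qquad 1\le h\le J,$$
where each $y_{hd}(\pi_d)$ is an integer depending on one piece only, of absolute value below $2^{L'}$ with $L'=O(L)$.

A *guess* consists of list positions $i_1,\dots,i_m\in[36\Gamma g]$ and, for each $h$, numbers $e_h\in\{0,\dots,L'\}$ and $\sigma_h\in\{0,\dots,m\}$. As $\Gamma,L\le g$, the number of guesses is $D_0=g^{O(1)}$. A guess is *correct at $z$* if each $\Pi_d(j_d(z))$ has an $i_d$-th entry $\pi_d$ and
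$$\sum_{d=1}^m\lfloor y_{hd}(\pi_d)/2^{e_h}\rfloor=\sigma_h,\qquad1\le h\le J.\tag{2}$$
By lemma 6.1, there is a witness at $z$ exactly when some guess is correct at $z$.

Call a guess *plausible at $z$* if the entries exist and (2) holds modulo a prime $q$. When an equation in (2) fails, the difference of its two sides has at most $L''=O(L)$ prime divisors. Choose $q$ uniformly among the first $D_0L''g^4$ primes, so that $q\le g^{O(1)}$. For any $z$ without a witness, the probability that some guess is plausible at $z$ is at most $g^{-4}$.

*The product.* Let the index $i$ range over all pairs of a guess and a matrix $(r_{hd})$ of residues modulo $q$ satisfying $\sum_dr_{hd}\equiv\sigma_h$ for all $h$. There are $D\le D_0q^{Jm}\le g^{O(1)}$ such pairs. Put $Y_d(z,i)=1$ if $\Pi_d(j_d(z))$ has an $i_d$-th entry $\pi_d$ and
$$\lfloor y_{hd}(\pi_d)/2^{e_h}\rfloor\equiv r_{hd}\pmod q\qquad\text{for all }h .$$
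Otherwise put $Y_d(z,i)=0$. Then $Y_d$ is independent of $z_d$, and $\sum_i\prod_dY_d(z,i)$ is the number of guesses plausible at $z$.

All exponents of $g$ above depend only on $m$. Choose $\kappa_1\ge4$ so large that $D\le Z^\beta$ and the primes can be listed in time $\tilde O(Z)$. The tables $Y_d$ are filled in $\tilde O(Z^{m-1}D)=\tilde O(Z^m)$ time. Fact A gives all the counts within the same bound.

*Verification.* For each $z$ with a positive count, evaluate $\Phi$ at the $O(g^4)$ points determined by $\Pi_1(j_1(z))$ and $\Pi_2(j_2(z))$. Stop as soon as a value of at least $\tau$ appears. If there is a witness at $z$, its count is positive and this check succeeds. Without a witness, the check is made with probability at most $g^{-4}$. The expected time spent on checks is thus $\tilde O(Z^m+g^4)$. If no check succeeds, there is no witness anywhere in the cube. □

A cube therefore costs $\tilde O(1)$ per point, although each anchor stands for $g^2$ candidate sites.

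**Proof of theorem 3.1.**

Let $\Gamma=\lceil n^\delta\rceil$, with $\delta$ chosen below. If $L>\Gamma$, evaluating every point takes time $\tilde O(n^2)=\tilde O(n^2/\Gamma)$. We may thus assume $L\le\Gamma$, and also that $n$ is large. Put
$$M=9m\Gamma^3N,\qquad M'=3n,\qquad\rho=\frac1{81m^2\Gamma^7},$$
so that $\rho M^2=N^2/\Gamma$. There is a positive integer $\kappa_0$, depending only on $m$, with $\rho^{-\kappa}M^2\le\Gamma^{\kappa_0}N^2$, whatever the value of $g$. Now set
$$g=\Gamma^{\kappa_0+2},\qquad Z=g^{\kappa_1}.$$
These are fixed powers of $\Gamma$. So for $\delta$ small enough in terms of $m$ we have $g^4\le n$ and
$$\rho^\kappa M^2\ge\frac{n^2}{g^2\Gamma^{\kappa_0}}\ge3nZ^{2m},$$
which is condition (1).

To decide whether $\max\Phi\ge\tau$, first apply lemma 4.1. Then treat each of the $\tilde O(1)$ types as follows.

1. Build the anchors and the lists by lemmas 4.2 and 4.3.
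2. Cover the anchors by theorem 5.1, and process the cubes by lemma 6.2. This takes expected time $\tilde O(\Gamma^{\kappa_0}N^2)=\tilde O(n^2/\Gamma)$.
3. Evaluate all grid points of the at most $N^2/\Gamma$ boxes whose anchors were left uncovered. This takes time $\tilde O(n^2/\Gamma)$.

The answer is always correct, and a positive answer comes with a point. Bisection on $\tau$ finds a maximiser after $O(L)$ such tests. □

## 7 Further complexity remarks

Carrizosa and Plastria (1998) observe that a utility function of radius and coverage can be optimised by scanning the efficient solutions. By remark 3.1 there may be cubically many of these, even for a single triangular gauge. For a linear utility the scan can be avoided.

**Theorem 7.1.** *Assume (H), and suppose that at most $m$ different gauges occur. There is an $\varepsilon'>0$, depending only on $m$, such that for any rational $\lambda\ge0$ of $O(L)$ bits the problem*
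$$\max\{C(R,x)-\lambda R\mid x\in X,\ R\ge0\}$$
*is solved exactly in expected time $\tilde O(p^{3-\varepsilon'})$.*

**Proof.**

In $\mathbb R^3$ let $K_0=X\times[0,+\infty[$ and $K_i=\{(x,R)\in K_0\mid f_i(x)\le R\}$. These polyhedra are defined by $O(p)$ planes with $O(m^2)$ normal directions. Call a point a *corner* if it lies on three of the planes with independent normals. Corners have coordinates of $O(L)$ bits.

A solution covering no demand point is no better than $(x^0,0)$, for any $x^0\in X$. A solution covering a set $I\ne\emptyset$ is no better than a corner minimising $R$ over $\bigcap_{i\in I}K_i$. It thus suffices to find the best corner in $K_0$.

For a large enough integer $\Theta$ of $O(L)$ bits, this is the same as maximising
$$\Theta\,\mathbf 1_{K_0}+\sum_{i=1}^pw_i\mathbf 1_{K_i}-\lambda R$$
over all corners. Restrict this function to one of the planes. The planes not parallel to it cut out $O(p)$ lines with $O(m^2)$ directions, whose vertices are the corners on that plane. By lemma 3.1 the restriction has the form required in theorem 3.2. Applying that theorem to each plane containing a corner gives the bound. □

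The results have three limitations. First, the running times depend on $L$, because lemma 6.1 and the number of types do, whereas the $O(p^5)$ algorithm of Carrizosa and Plastria (1998) uses a number of arithmetic operations independent of $L$. Second, we have not computed $\varepsilon$. It is far too small for the algorithms to be of practical use.

Third, the exponent depends on $m$, since the tensor product has one factor per direction. The argument therefore gives nothing for the Euclidean norm. Whether its parametric problems with equal weights can be solved in time $O(p^{3-\varepsilon})$ in the worst case is left open.

## References

Alman, J. and V. Vassilevska Williams (2026). Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. Preprint, arXiv:2610.06783.

Balog, A. and E. Szemerédi (1994). A statistical theorem of set addition. *Combinatorica*, **14**, 263-268.

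Barequet, G., M. Dickerson and P. Pau (1997). Translating a convex polygon to contain a maximum number of points. *Computational Geometry*, **8**, 167-179.

de Berg, M., O. Cheong, M. van Kreveld and M. Overmars (2008). *Computational Geometry: Algorithms and Applications*, 3rd edition. Springer.

Bringmann, K. and E. Gorbachev (2026). Rectangular k-wise matrix multiplication, triangle listing, and unified fine-grained refutations. Preprint, arXiv:2612.27091.

Carrizosa, E. and F. Plastria (1998). Polynomial algorithms for parametric minquantile and maxcovering planar location problems with locational constraints. *Top*, **6**, 179-194.

Chan, T.M. and M. Lewenstein (2015). Clustered integer 3SUM via additive combinatorics. *Proceedings of the 47th ACM Symposium on Theory of Computing*, 31-40.

Chazelle, B. and D.T. Lee (1986). On a circle placement problem. *Computing*, **36**, 1-16.

Efrat, A., M. Sharir and A. Ziv (1994). Computing the smallest k-enclosing circle and related problems. *Computational Geometry*, **4**, 119-136.

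Fischer, N. (2026). Beyond 3SUM-hardness for geometric problems. Preprint, arXiv:2610.32162.

Frankl, P. and V. Rödl (2002). Extremal problems on set systems. *Random Structures and Algorithms*, **20**, 131-164.

Gajentaan, A. and M.H. Overmars (1995). On a class of $O(n^2)$ problems in computational geometry. *Computational Geometry*, **5**, 165-185.

Gowers, W.T. (1998). A new proof of Szemerédi's theorem for arithmetic progressions of length four. *Geometric and Functional Analysis*, **8**, 529-551.

Imai, H. and T. Asano (1983). Finding the connected components and a maximum clique of an intersection graph of rectangles in the plane. *Journal of Algorithms*, **4**, 310-323.

Tao, T. and V. Vu (2006). *Additive Combinatorics*. Cambridge University Press.

Vassilevska Williams, V. and R. Williams (2013). Finding, minimizing, and counting weighted subgraphs. *SIAM Journal on Computing*, **42**, 831-854.
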